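\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sparse Inverse Covariance Estimation Beyond Chordal Structures: A Characterization by Induced Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Graphical Lasso (GL) reduces to soft-thresholding followed by a maximum determinant matrix completion when a sign condition holds and the entries filled in by the completion are small. The worst-case size of these entries is a function $\beta(\G,\alpha)$ of the thresholded graph $\G$ and the largest thresholded correlation $\alpha$. Fattahi, Zhang and Sojoudi bounded it for chordal graphs by $\alpha^2$ times a factor that grows with the dimension. In this paper, we determine all families of graphs for which this factor can be made independent of the dimension. They are the families in which the number of induced paths of length $\ell$ between two vertices is at most exponential in $\ell$. On such a family, $\beta(\G,\alpha)=c\alpha^2+O(\alpha^3)$ uniformly, where $c$ is the largest number of common neighbors of two nonadjacent vertices. On every other family, the supremum of $\beta(\G,\alpha)$ is at least $\alpha/3$ for all $\alpha\le1/4$. Nothing is assumed about degrees, cliques or treewidth. For every chordal graph, we also obtain the exact value $\beta(\G,\alpha)=c\alpha^2/(1-(c-1)\alpha)$ for $\alpha<1/c$.
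\end{abstract}

\section{Introduction}

A sparse inverse covariance matrix describes a high-dimensional dataset by a graph of conditional dependencies. The Graphical Lasso (GL)~\cite{Friedman08} is the standard convex method for estimating such a matrix. It is expensive in high dimension, whereas thresholding the sample covariance matrix is cheap, and so it is useful to know when the two methods agree. They always produce the same connected components~\cite{Mazumder12,Witten11}. Sojoudi~\cite{Sojoudi16} gave conditions under which they produce the same graph, and Fattahi and Sojoudi~\cite{FS19} expressed such conditions in terms of the data alone. Fattahi, Zhang and Sojoudi~\cite{FZS17} made the main condition explicit for chordal graphs and reduced the GL to a maximum determinant (max-det) matrix completion. The reduction was later extended to prior sparsity constraints, with a fast solver for non-chordal graphs~\cite{ZFS18,FZS19}. These guarantees depend on the size of the entries that the completion fills in, which is the subject of this paper.

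\subsection{Problem Formulation}

Given a $d\times d$ sample correlation matrix $\Sigma$ and $\lambda>0$, the GL is the problem
\begin{equation}\label{gl}
\underset{S\succ0}{\text{minimize}}\ \ -\log\det S+\tr(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|.
\end{equation}
A candidate solution is obtained by soft-thresholding $\Sigma$ at level $\lambda$, filling in the deleted entries so as to maximize the determinant, and inverting. Let $\beta(\G,\alpha)$ be the largest possible magnitude of a filled entry when the surviving entries form the graph $\G$ and have magnitude at most $\alpha$. Under a sign condition, the candidate is optimal if $\beta(\G,\alpha)$ does not exceed the gap between $\lambda$ and the largest deleted entry.

We know of three earlier bounds on this function. It is shown in~\cite{FS19} that $\beta(\G,\alpha)\le\alpha^2$ for forests, and that every graph has some constant $\zeta(\G)$ with $\beta(\G,\alpha)\le\zeta(\G)\alpha^2$. For a chordal graph of treewidth $w\le\frac23(d-1)$, Theorem~2 of~\cite{FZS17} states that
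\begin{equation}\label{old}
\beta(\G,\alpha)\le\frac{w\sqrt{d-w-1}\,\alpha^2}{1-(w-1)\alpha}
\qquad\text{if}\qquad
\alpha<\frac{1}{w\sqrt{d-w-1}+w-1}.
\end{equation}
For fixed $w$, this requires $\alpha=O(d^{-1/2})$. It leaves open whether the dimension is needed, and which non-chordal graphs admit a bound that does not deteriorate with their size.

We answer both questions. First, we replace~\eqref{old} by an exact formula, valid for every chordal graph and every $\alpha$, in which $d$ does not appear. Second, and mainly, we show for arbitrary graphs that the best constant $\zeta(\G)$ and the exponential growth rate of induced paths are each bounded by a fixed power of the other. A family of graphs therefore admits a dimension-free quadratic bound if and only if this growth rate is bounded. Chordal graphs of bounded treewidth and graphs of bounded degree are special cases.

The proof keeps the idea of~\cite{FZS17} of an induction along an elimination ordering. The main work is to construct a suitable ordering when no perfect one exists. Our criterion for it is a weighted relative of the generalized coloring numbers~\cite{KY03}. We also use the path expansion of Jones and West~\cite{JW05}, the counting method of Rosenfeld~\cite{Rosenfeld20}, and the completions with constant edge correlation studied by Csikv\'ari and Szegedy~\cite{CS18}. The random sparsification steps are of a kind common in work on induced subdivisions~\cite{KO04}, and the continuity arguments follow the bootstrap used with the lace expansion~\cite{Slade06}.

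{\bf Notations:} Graphs are finite and simple. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $N(Q)$ for the set of vertices outside $Q$ with a neighbor in $Q$. A \emph{nonedge} is a pair of distinct nonadjacent vertices. The length of a walk is its number of edges. A path has no repeated vertices, and it is \emph{induced} if only its consecutive vertices are adjacent. A correlation matrix has unit diagonal and, except for $\Sigma$, is assumed positive definite. For a symmetric matrix $M$, the graph of its nonzero off-diagonal entries is $\supp(M)$, and $\|M\|_{\max}=\max_{i\ne j}|M_{ij}|$. The inequality $|M|\le M'$ is entrywise, and $\one$ is the all-ones vector. Sums over pairs are over ordered pairs, and an empty maximum is $0$.

\section{Preliminaries}

This section collects the known facts used in the proofs.

\subsection{Max-det completion}

Prescribe a unit diagonal and values on the edges of $\G$. If these data have a positive-definite completion, then they have a unique one of maximum determinant. It is the only positive-definite completion whose inverse vanishes on all nonedges~\cite{Grone84}. The completable data form an open convex set, on which the completion is continuous by the implicit function theorem. Let $\MM(\G)$ be the set of correlation matrices whose inverses vanish on the nonedges of $\G$. A Gaussian vector with covariance in $\MM(\G)$ has the Markov property: two sets of variables separated in $\G$ by a third set are conditionally independent given that set~\cite{Lauritzen96}.

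We also use a tilted version. Let $J$ be symmetric, and maximize
\begin{equation}\label{tilt}
\log\det Y+\tr(JY)
\end{equation}
over the correlation matrices $Y$ with some prescribed entries, assuming that one exists. The feasible set is bounded, and the objective tends to $-\infty$ at singular matrices. Hence a maximizer exists, and it satisfies $(Y^{-1})_{ab}=-J_{ab}$ at every free position.

\subsection{Path expansion of a covariance}

If $Y\succ0$, $S=Y^{-1}$ and $i\ne j$, then~\cite{JW05}
\begin{equation}\label{jw}
Y_{ij}=\sum_{P}\det(Y_{PP})\prod_{ab\in P}(-S_{ab}).
\end{equation}
Here $P$ runs over the paths from $i$ to $j$ in $\supp(S)$, the product is over the edges of $P$, and $Y_{PP}$ is the principal submatrix on its vertices. For a correlation matrix, $0<\det(Y_{PP})\le1$ by Hadamard's inequality.

\subsection{Cliques and chordal graphs}

Let $c(\G)$ be the largest number of common neighbors of the two ends of a nonedge. Up to an additive $1$, this is the closure parameter of~\cite{Fox20}. A vertex outside a maximal clique is nonadjacent to some member of it, and so has at most $c(\G)$ neighbors in it. In particular, two distinct maximal cliques share at most $c(\G)$ vertices. A vertex $v$ is \emph{simplicial} if $N[v]$ is a clique, which is then the only maximal clique containing $v$.

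A graph is \emph{chordal} if it has no induced cycle of length at least $4$. In a chordal graph, the common neighbors of a nonedge form a clique, so $c(\G)$ is at most the treewidth. Every inclusion-minimal set separating two given vertices of a connected chordal graph is the intersection of two distinct maximal cliques~\cite{BP93}.

\section{Main Results}

The first two definitions follow~\cite{FS19}.

\begin{definition}
Let $M$ be symmetric with unit diagonal, and suppose that its nonzero entries have a positive-definite completion. Let $\bar M$ be the max-det completion. The matrix $M^{(c)}=\bar M-M$ is the {\bf inverse-consistent complement} of $M$. The matrix $M$ is {\bf sign-consistent} if $M_{ij}(\bar M^{-1})_{ij}<0$ on every edge of $\supp(M)$.
\end{definition}

\begin{definition}\label{def:beta}
Let $\beta(\G,\alpha)$ be the supremum of $\|M^{(c)}\|_{\max}$ over all such $M$ with $\supp(M)=\G$ and $\|M\|_{\max}\le\alpha$. Let $\zeta(\G)=\sup_{0<\alpha<1}\beta(\G,\alpha)/\alpha^2$.
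\end{definition}

By continuity, allowing zero values on edges does not change the supremum. Thus
\begin{equation}\label{beta}
\beta(\G,\alpha)=\sup\big\{|X_{uv}|:\ uv\text{ a nonedge},\ X\in\MM(\G),\ |X_{ab}|\le\alpha\text{ on all edges }ab\big\}.
\end{equation}
Adding independent variables shows that $\beta(\HH,\alpha)\le\beta(\G,\alpha)$ for every induced subgraph $\HH$ of $\G$.

In~\cite{FZS17,ZFS18}, the matrix $M$ itself is required to be positive definite. This can only decrease $\beta$, so all our upper bounds hold for that version as well. Our lower bounds refer to Definition~\ref{def:beta} unless stated otherwise.

\begin{definition}
Let $p_\ell(u,v)$ be the number of induced paths of length $\ell$ from $u$ to $v$. The {\bf induced path growth} of $\G$ is
\[
\kappa(\G)=\max_{\ell\ge2}\ \max_{u\ne v}\ p_\ell(u,v)^{1/(\ell-1)}.
\]
\end{definition}

The term $\ell=2$ shows that $c(\G)\le\kappa(\G)$.

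\begin{example}\label{ex}
The following cases indicate what $\kappa$ measures.
\begin{itemize}
\item $\kappa(\G)$ is at most the maximum degree of $\G$.
\item Adding a vertex adjacent to all others increases $\kappa$ by at most $1$, because that vertex lies on no induced path of length at least $3$.
\item Let $\Theta(n,r)$ consist of two vertices joined by $n$ internally disjoint paths of length $r\ge2$. Any two of its vertices are joined by at most $2n+2$ paths, of which at most two are shorter than $r$. Hence
\[
n^{1/(r-1)}\le\kappa(\Theta(n,r))\le\max\{2,(2n+2)^{1/(r-1)}\}.
\]
\end{itemize}
\end{example}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the magnitudes of the entries of $\Sigma$ above the diagonal, and let $\lambda\in(\sigma_{k+1},\sigma_k)$. The residue $\Sigma^{\mathrm{res}}$ has entries $\Sigma_{ij}-\lambda\operatorname{sign}(\Sigma_{ij})$ where $i\ne j$ and $|\Sigma_{ij}|>\lambda$, and is zero elsewhere. The following known result explains the role of $\beta$.

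\begin{theorem}[\cite{FS19}; see also \cite{ZFS18}]\label{thm:known}
Let $M=I+\Sigma^{\mathrm{res}}$ and $\G=\supp(M)$. The solution of~\eqref{gl} is $\bar M^{-1}$, and its support is $\G$, if the following conditions hold:
\begin{itemize}
\item {\bf Condition 1-i:} $M$ has a positive-definite completion.
\item {\bf Condition 1-ii:} $M$ is sign-consistent.
\item {\bf Condition 1-iii:} $\beta(\G,\sigma_1-\lambda)\le\lambda-\sigma_{k+1}$.
\end{itemize}
\end{theorem}

Like~\eqref{old}, our results concern Condition 1-iii.

\subsection{Exact Value of $\beta(\G,\alpha)$ in Chordal Graphs}

If $c(\G)=0$, then $\G$ is a disjoint union of cliques, and $\beta$, $\zeta$ and $\kappa$ all vanish. The next theorem covers all other chordal graphs.

\begin{theorem}\label{thm:chordal}
Let $\G$ be chordal with $c=c(\G)\ge1$. Then
\[
\beta(\G,\alpha)=
\begin{cases}
\dfrac{c\alpha^2}{1-(c-1)\alpha}, & 0<\alpha<1/c,\\[2mm]
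1, & \alpha\ge1/c.
\end{cases}
\]
Moreover, $\zeta(\G)=c^2$ and $\kappa(\G)=c$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Since $c\le w$, this removes the factor $\sqrt{d-w-1}$ from~\eqref{old}, extends its range to $\alpha<1/w$, and drops the restriction on $w$. The case $c=1$ contains the result of~\cite{FS19} for forests. The proof shows that the formula is also exact for the version of $\beta$ in~\cite{FZS17} whenever its value is below $1/2$.

\subsection{Dimension-Free Bounds in Arbitrary Graphs}

We now state the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following statements hold for every graph $\G$.
\begin{itemize}
\item[1.] For all $\alpha\in(0,1)$,
\[
\big|\beta(\G,\alpha)-c(\G)\alpha^2\big|\le(2\kappa(\G))^{C_0}\alpha^3.
\]
\item[2.] If $0<\alpha\le1/4$ and $\kappa(\G)\ge\alpha^{-C_0}$, then $\beta(\G,\alpha)>\alpha/3$.
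\item[3.] $\zeta(\G)\le(2\kappa(\G))^{C_0}$ and $\kappa(\G)\le(2\zeta(\G))^{C_0}$.
\end{itemize}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The proof gives $C_0=1500$, which we have not tried to optimize. Taking suprema in the first two parts gives a dichotomy with no intermediate rates.

\begin{corollary}\label{cor:family}
Let $\mathcal F$ be a nonempty family of graphs, and let $\beta_{\mathcal F}(\alpha)=\sup_{\G\in\mathcal F}\beta(\G,\alpha)$.
\begin{itemize}
\item If $\kappa$ is bounded on $\mathcal F$, then $\beta_{\mathcal F}(\alpha)=\max_{\G\in\mathcal F}c(\G)\,\alpha^2+O(\alpha^3)$.
\item Otherwise, $\beta_{\mathcal F}(\alpha)\ge\alpha/3$ for all $\alpha\in(0,1/4]$.
\end{itemize}
\end{corollary}

For the GL, we obtain the following consequence.

\begin{corollary}\label{cor:gl}
Consider instances of~\eqref{gl} with $d\to\infty$ such that, for some $\epsilon>0$ and $0\le\delta<\epsilon/2$,
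\[
\lambda-\sigma_{k+1}=\Omega(d^{-\epsilon}),\qquad
\sigma_1-\lambda=O(d^{-(\epsilon-\delta)}),\qquad
\kappa(\G)=O(1).
\]
Then Condition 1-iii holds for all sufficiently large $d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\beta(\G,\sigma_1-\lambda)=O(d^{-2\epsilon+2\delta})=o(d^{-\epsilon})$.
\end{proof}

The corresponding Corollary~1 of~\cite{FZS17} needs a chordal graph of bounded treewidth, $\epsilon>1/2$, and $\delta<\epsilon/2-1/4$. The limit $\epsilon/2$ cannot be raised, because $\beta$ is of exact order $\alpha^2$ when $c(\G)\ge1$ and $\kappa(\G)=O(1)$.

\begin{remark}
Remark~1 of~\cite{FZS17} proposes to treat a non-chordal graph through a chordal completion, in cases where the added edges do not decrease $\beta$. This cannot work for all graphs. The graph $\Theta(n,2)$ has $\beta\sim n\alpha^2$ as $\alpha\to0$ for $n\ge2$, while adding one edge makes it chordal with $c=2$. More generally, all the graphs $\Theta(n,r)$ have treewidth at most $2$. By Example~\ref{ex}, a family of them has a dimension-free quadratic bound exactly when $\log n=O(r)$.
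\end{remark}

\section{Numerical Results}

The table below compares~\eqref{old} with Theorem~\ref{thm:chordal} on four chordal test graphs of~\cite{FZS17}. No simulation is involved. We evaluate the formulas at the dimensions and clique sizes reported there, using only $c\le w$. The last column is the factor by which the bound decreases.

\begin{center}
\begin{tabular}{c||c|c||c|c|c}
test case & $d$ & $w$ & limit on $\alpha$ in~\eqref{old} & $1/w$ & $\sqrt{d-w-1}$\\ \hline
fpga-dcop-01 & 1220 & 9 & $3.1\times10^{-3}$ & 0.111 & 34.8\\
lung1 & 1650 & 3 & $8.1\times10^{-3}$ & 0.333 & 40.6\\
CASE13659PEGASE & 13659 & 34 & $2.5\times10^{-4}$ & 0.029 & 116.7\\
OPF-6000 & 29902 & 51 & $1.1\times10^{-4}$ & 0.020 & 172.8
\end{tabular}
\end{center}

\section{Conclusions}

The function $\beta(\G,\alpha)$ controls when the GL can be solved by thresholding and matrix completion. We have computed it for all chordal graphs. For an arbitrary family of graphs, we have shown that it is uniformly quadratic in $\alpha$ if induced paths grow at most exponentially, and that its supremum is at least linear otherwise. The constants in the general result are too large for numerical use. The best exponent in the bound of $\zeta$ by a power of $\kappa$ remains open, and chordal graphs show that it is at least $2$. Sign-consistency remains a separate hypothesis.

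\begin{thebibliography}{99}

\bibitem{Friedman08}
J.~Friedman, T.~Hastie, and R.~Tibshirani, ``Sparse inverse covariance estimation with the graphical lasso,'' \emph{Biostatistics}, vol.~9, pp. 432--441, 2008.

\bibitem{Mazumder12}
R.~Mazumder and T.~Hastie, ``Exact covariance thresholding into connected components for large-scale graphical lasso,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp. 781--794, 2012.

\bibitem{Witten11}
D.~M. Witten, J.~H. Friedman, and N.~Simon, ``New insights and faster computations for the graphical lasso,'' \emph{J. Comput. Graph. Statist.}, vol.~20, pp. 892--900, 2011.

\bibitem{Sojoudi16}
S.~Sojoudi, ``Equivalence of graphical lasso and thresholding for sparse graphs,'' \emph{J. Mach. Learn. Res.}, vol.~17, no.~115, pp. 1--21, 2016.

\bibitem{FS19}
S.~Fattahi and S.~Sojoudi, ``Graphical lasso and thresholding: Equivalence and closed-form solutions,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019; arXiv:1708.09479.

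\bibitem{FZS17}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi, ``Sparse inverse covariance estimation for chordal structures,'' arXiv:1711.09131, 2017.

\bibitem{ZFS18}
R.~Y. Zhang, S.~Fattahi, and S.~Sojoudi, ``Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion,'' in \emph{Proc. ICML}, 2018; arXiv:1802.04911.

\bibitem{FZS19}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi, ``Linear-time algorithm for learning large-scale sparse graphical models,'' \emph{IEEE Access}, vol.~7, 2019.

\bibitem{KY03}
H.~A. Kierstead and D.~Yang, ``Orderings on graphs and game coloring number,'' \emph{Order}, vol.~20, pp. 255--264, 2003.

\bibitem{JW05}
B.~Jones and M.~West, ``Covariance decomposition in undirected Gaussian graphical models,'' \emph{Biometrika}, vol.~92, pp. 779--786, 2005.

\bibitem{Rosenfeld20}
M.~Rosenfeld, ``Another approach to non-repetitive colorings of graphs of bounded degree,'' arXiv:2006.09094, 2020.

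\bibitem{CS18}
P.~Csikv\'ari and B.~Szegedy, ``On Sidorenko's conjecture for determinants and Gaussian Markov random fields,'' arXiv:1801.08425, 2018.

\bibitem{KO04}
D.~K\"uhn and D.~Osthus, ``Induced subdivisions in $K_{s,s}$-free graphs of large average degree,'' \emph{Combinatorica}, vol.~24, pp. 287--304, 2004.

\bibitem{Slade06}
G.~Slade, \emph{The Lace Expansion and its Applications}. Springer, 2006.

\bibitem{Grone84}
R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~58, pp. 109--124, 1984.

\bibitem{Lauritzen96}
S.~L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{Fox20}
J.~Fox, T.~Roughgarden, C.~Seshadhri, F.~Wei, and N.~Wein, ``Finding cliques in social networks: A new distribution-free model,'' \emph{SIAM J. Comput.}, vol.~49, pp. 448--464, 2020.

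\bibitem{BP93}
J.~R.~S. Blair and B.~Peyton, ``An introduction to chordal graphs and clique trees,'' in \emph{Graph Theory and Sparse Matrix Computation}. Springer, 1993, pp. 1--29.

\end{thebibliography}

\appendix

We use~\eqref{beta} throughout. All Gaussian vectors are centered, and $V$ is the vertex set of $\G$.

\subsection{Chordal graphs}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
Let $\alpha<1/c$ and $\gamma=c\alpha^2/(1-(c-1)\alpha)$. Then $\gamma<1$, since $1-(c-1)\alpha-c\alpha^2=(1-c\alpha)(1+\alpha)$. Let $x$ be Gaussian with covariance $X$ as in~\eqref{beta}, and let $uv$ be a nonedge. We may assume that $u$ and $v$ lie in the same component, since otherwise $X_{uv}=0$.

Let $C_v$ be the component of $\G-N[u]$ containing $v$, and let $C_u$ be the component of $\G-N[v]$ containing $u$. Put $A=N(C_v)\subseteq N(u)$ and $B=N(C_u)\subseteq N(v)$. Both sets separate $u$ from $v$ minimally, so both are cliques of size at most $c$. A vertex of $A$ lies in $B$ if it is adjacent to $v$, and in $C_u$ otherwise.

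Let $\hat x_u=\mathbb E[x_u\mid x_A]$ and $\hat x_v=\mathbb E[x_v\mid x_B]$. By the Markov property, $x_u-\hat x_u$ is uncorrelated with $x_v$. Similarly, $x_v-\hat x_v$ is uncorrelated with $x_{B\cup C_u}$, and hence with $\hat x_u$. Therefore $X_{uv}=\mathbb E[\hat x_u\hat x_v]$. Gershgorin's theorem gives
\[
\mathbb E[\hat x_u^2]=X_{uA}X_{AA}^{-1}X_{Au}\le\gamma,
\]
and likewise for $\hat x_v$. The Cauchy--Schwarz inequality yields $|X_{uv}|\le\gamma$.

For the lower bound, take a nonedge $uv$ whose common neighbors form a clique $Z$ of size $c$. Let $X$ have unit diagonal, entries $-\alpha$ within $Z$, entries $\alpha$ between $Z$ and $\{u,v\}$, entry $\gamma$ at $uv$, and zeros elsewhere. Then $X_{ZZ}\succ0$, and its Schur complement on $\{u,v\}$ is $(1-\gamma)I$. Thus $X\in\MM(\G)$ and $\beta(\G,\alpha)=\gamma$. If $X_{uv}$ is replaced by $0$, the Schur complement has eigenvalues $1$ and $1-2\gamma$. This proves the claim made about the version of $\beta$ in~\cite{FZS17}. Letting $\alpha\uparrow1/c$ and using monotonicity gives the remaining values of $\beta$, and $\zeta(\G)=c^2$.

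Finally, the second vertex of an induced path of length at least $2$ from $u$ to $v$ lies in $A$. Induction on $\ell$ gives $p_\ell(u,v)\le c^{\ell-1}$, so $\kappa(\G)=c$.
\end{proof}

\subsection{Three general estimates}

\begin{lemma}\label{lem:lower}
For every graph and $0<\alpha\le1/2$, we have $\beta(\G,\alpha)\ge c\alpha^2/(1+2c\alpha^2)$, where $c=c(\G)$.
\end{lemma}

\begin{proof}
Assume $c\ge1$, call the right-hand side $\rho$, and take a nonedge $uv$ with $c$ common neighbors. Let $x_u,x_v$ have unit variance and correlation $\rho$. Define $a>0$ by $ca^2=\rho/(1-\rho^2)$. Put $x_s=a(x_u+x_v)+\xi_s$ for each common neighbor $s$, and $x_s=\xi_s$ for all other vertices, with independent standard Gaussian noises $\xi_s$.

The inverse covariance at $uv$ is $-\rho/(1-\rho^2)+ca^2=0$, and it also vanishes on the other nonedges. We have
\[
a^2(1+\rho)^2=\frac{\rho(1+\rho)}{c(1-\rho)}\le\frac{\rho}{c(1-2\rho)}=\alpha^2.
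\]
All variances are at least $1$. Each covariance on an edge is $0$, or $a(1+\rho)\le\alpha$, or $2a^2(1+\rho)\le2\alpha^2\le\alpha$. The correlation matrix of $x$ is thus feasible in~\eqref{beta}.
\end{proof}

Let $Y$ be an $n\times n$ correlation matrix, $S=Y^{-1}$, and $0<\alpha<1$. Subtracting $\tr(SY)=n$ from $\tr(S((1-\alpha)I+\alpha\one\one^\top))$ and using $\one^\top S\one>0$ gives
\begin{equation}\label{trace}
(1-\alpha)\tr(S)<n+\sum_{a\ne b}S_{ab}(\alpha-Y_{ab}).
\end{equation}

\begin{lemma}\label{lem:paths}
Let $J$ be a nonnegative symmetric $n\times n$ matrix with zero diagonal. Give a path the product of the entries of $J$ on its edges as its weight. If the paths from $i$ to $j$ have total weight at most $1/2$ for all $i\ne j$, then $\sum_{i,j}J_{ij}\le2n$.
\end{lemma}

\begin{proof}
Let $Y$ maximize~\eqref{tilt} over all correlation matrices, so that $S=Y^{-1}$ equals $-J$ off the diagonal. By~\eqref{jw}, $Y_{ij}\le1/2$ for $i\ne j$. Then~\eqref{trace} with $\alpha=1/2$ gives $\tr(S)<2n$. Finally, $\one^\top S\one>0$ gives $\sum_{i,j}J_{ij}<\tr(S)$.
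\end{proof}

An \emph{arc} is an ordered pair of adjacent vertices. A \emph{successor} of the arc $(x,y)$ is an arc $(y,z)$ with $z\notin N[x]$.

\begin{lemma}\label{lem:arcs}
Let $K\ge1$. In a graph with $\kappa\le K$, every nonempty set of arcs contains an arc with fewer than $4K$ successors in the set.
\end{lemma}

\begin{proof}
Suppose that a set $\mathcal A$ violates the claim. Let $a_n$ count the induced paths $v_0\ldots v_n$ whose arcs $(v_i,v_{i+1})$ all lie in $\mathcal A$. We show by induction that $a_{n+1}\ge2Ka_n$ for all $n\ge1$, which is impossible in a finite graph.

Each such path has at least $4K$ extensions by a successor $(v_n,z)\in\mathcal A$ of its last arc. The vertex $z$ is new, since $v_{n-1}$ is the only neighbor of $v_n$ on the path. If the extension is not induced, let $i\le n-2$ be the largest index in this range with $v_i$ adjacent to $z$. Then $v_{i+2}\ldots v_nzv_i$ is an induced path of length $n-i$, and its ends are determined by $v_0\ldots v_{i+2}$. By the induction hypothesis, the number of extensions that are not induced is at most
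\[
\sum_{i=0}^{n-2}a_{i+2}K^{n-i-1}\le Ka_n\sum_{j\ge0}2^{-j}=2Ka_n.\qedhere
\]
\end{proof}

\subsection{Blocks of small degree}

From now until the proof of Theorem~\ref{thm:main}, fix an integer $K\ge2$, put $\alpha_0=1/(2K)$, and assume at least one of the following:
\begin{itemize}
\item {\bf Condition A:} $\kappa(\G)\le K$.
\item {\bf Condition B:} $\beta(\G,\alpha_0)\le\alpha_0/2$.
\end{itemize}
We will show that either condition yields an elimination ordering that controls both $\kappa$ and $\beta$. Both conditions pass to induced subgraphs. Both imply $c(\G)\le K$; under Condition B, Lemma~\ref{lem:lower} gives $c(\G)\le2K^2/(2K-1)<K+1$. Define
\begin{equation}\label{const}
D=2^{27}K^{10},\qquad \Delta=41D^3,\qquad \eta=2^{-16}D^{-3}K^{-4},\qquad t_0=\eta/\Delta.
\end{equation}
Under Condition A, we will twice use the bound
\begin{equation}\label{lift}
\sum_{s\le2\ell+1}p_s(u,v)\le2K^{2\ell}.
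\end{equation}

\begin{lemma}\label{lem:simplicial}
Every nonempty induced subgraph $\HH$ of $\G$ has a simplicial vertex or a vertex of degree less than $D$.
\end{lemma}

\begin{proof}
Suppose that $\HH$ has neither, and let $n$ be its number of vertices. All neighborhoods below are taken in $\HH$.

\emph{Under Condition B.} Prescribe the value $\alpha_0$ on every edge. The matrix $(1-\alpha_0)I+\alpha_0\one\one^\top$ is a completion. Let $Y$ be the max-det completion and $S=Y^{-1}$. Then $Y_{ab}\le\alpha_0/2$ on nonedges. The sum in~\eqref{trace} vanishes for $\alpha=\alpha_0$, so some vertex $v$ has $1/S_{vv}>1-\alpha_0$.

Choose a nonedge $ab$ in $N(v)$, and put $r=4K$. Since $|N[a]\cap N[b]|\le K$ and $D\ge K+2r^2$, we may assume that $N(v)\setminus N[a]$ contains distinct vertices $b_1,\ldots,b_{r^2}$. Let $y$ have covariance $Y$, and put $z=ry_a+\sum_iy_{b_i}$ and $s=r+r^2$. Then
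\[
\operatorname{Cov}(y_v,z)=\alpha_0s,\qquad
\operatorname{Var}(z)\le\alpha_0s^2+2r^2-\alpha_0r^3=\alpha_0s^2.
\]
Hence $\operatorname{Var}(y_v-z/s)\le1-\alpha_0$. This is a contradiction, because $1/S_{vv}$ is the least error variance of a linear prediction of $y_v$ from the other variables.

\emph{Under Condition A.} We proceed in three steps.

\emph{Step 1: a partition into few cliques.} By Lemma~\ref{lem:arcs}, we can delete all arcs of $\HH$ one at a time, so that each has fewer than $4K$ remaining successors when it is deleted. Let $\tau_y\ge0$ be the first time at which fewer than $9K$ arcs out of $y$ remain. Let $O_y$ be the set of their heads. Let $A_y$ be the set of vertices $x$ for which $(x,y)$ has been deleted by time $\tau_y$.

If $(x,y)$ and $(x',y)$ have been deleted for a nonedge $xx'$, then fewer than $4K+4K+K$ arcs out of $y$ remain. If $\tau_y>0$, the arc deleted at time $\tau_y$ points out of $y$, so all arcs defining $A_y$ were deleted earlier. Hence $A_y$ is a clique, possibly empty. Also,
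\begin{equation}\label{cover}
xy\text{ is an edge and }\tau_x\le\tau_y\quad\Longrightarrow\quad y\in O_x\ \text{ or }\ x\in A_y.
\end{equation}

Choose a maximal clique $Z_y\supseteq A_y\cup\{y\}$ for each $y$, and partition the vertices into \emph{classes} according to $Z_y$. Each class is a clique. Call $y$ a \emph{guest} of a maximal clique $Z$ if $y\in Z$ and $Z_y\ne Z$. Such a vertex has $|A_y\cap Z|\le K$. If $Z$ has $g$ guests, then~\eqref{cover} gives $\binom g2\le10Kg$, so $g\le21K$.

Call an edge between different classes a \emph{cross edge}. For a cross edge as in~\eqref{cover}, orient it from $x$ to $y$ if $y\in O_x$. Otherwise $x$ is a guest of $Z_y$, and we orient it from $y$ to $x$. All out-degrees are at most $30K$. A vertex in a class of size at most $D/2$ meets at least $D/2$ cross edges, so there are at most $120Kn/D$ such vertices. There are at most $2n/D$ larger classes. The number of classes is therefore at most $121Kn/D$.

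\emph{Step 2: a dense graph on the classes.} Since no vertex is simplicial, each $v$ has a neighbor $v'\notin Z_v$. Fix one, and note that $vv'$ is a cross edge. We claim that, for classes $P$ and $P'$, at most $3K^2$ vertices $v\in P$ have $v'\in P'$.

Suppose there is one, and let $Z$ be the maximal clique defining $P$. Fix $b\in P'\setminus Z$ and a vertex $a\in Z$ nonadjacent to $b$. At most $K$ of the vertices $v$ are adjacent to $b$. If $v'$ is adjacent to $a$, then it is one of at most $K$ common neighbors of $a$ and $b$, and it has at most $K$ neighbors in $Z$. In the remaining case, $avv'b$ is one of at most $K^2$ induced paths. This proves the claim. Hence there is a set $V_0$ of at least $n/(3K^2)$ vertices $v$ for which the ordered pairs of classes of $(v,v')$ are distinct.

Color each class red or blue uniformly at random, and select each vertex with probability $p=1/(60K)$, all independently. \emph{Keep} $v\in V_0$ if $v$ is red, $v'$ is blue, both are selected, and no other out-neighbor of either is selected. This has probability at least $\frac14p^2(1-p)^{60K}\ge p^2/16$. Fix an outcome in which at least $n/(172800K^4)$ vertices are kept. Among the kept vertices $v$ and their partners $v'$, the only cross edges are the edges $vv'$, as one sees by considering the tail of a cross edge.

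For each kept $v$, join the classes of $v$ and $v'$ by an edge. This gives a simple bipartite graph with at least $5K^5$ times as many edges as vertices. It has a subgraph of minimum degree at least $5K^5$. Let $\mathcal L$ be the line graph of that subgraph. Since the subgraph has no triangles, every arc of $\mathcal L$ has at least $5K^5-1\ge4K^5$ successors.

\emph{Step 3: lifting paths.} Identify the vertices of $\mathcal L$ with kept vertices, and let $v_0\ldots v_\ell$ be an induced path in $\mathcal L$ with $\ell\ge2$. Each class meets at most two of the edges $v_iv_i'$, and two such edges are consecutive. Consecutive edges therefore share red and blue classes alternately. Whenever the edges with indices $i$ and $i+1$ share a blue class, insert $v_i'$ and $v_{i+1}'$ between $v_i$ and $v_{i+1}$, once if they coincide.

The result is a path in $\HH$ from $v_0$ to $v_\ell$ of length at most $2\ell+1$. It is induced, by the description of the cross edges in Step 2. Its red vertices recover the original path. By~\eqref{lift}, there are at most $2K^{2\ell}\le K^{5(\ell-1)}$ original paths with given ends. Thus $\kappa(\mathcal L)\le K^5$, which contradicts Lemma~\ref{lem:arcs}.
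\end{proof}

Large cliques will be eliminated in groups. A \emph{block} of a graph is a single vertex, or a nonempty set $Q$ such that $Q\cup N(Q)$ is a clique. Its \emph{degree} is $|N(Q)|$. In both cases, $Q$ is a clique and every vertex of $Q$ is adjacent to every vertex of $N(Q)$.

\begin{lemma}\label{lem:blocks}
Every nonempty induced subgraph $\HH$ of $\G$ has a vertex partition $P_1,\ldots,P_m$ with the following properties.
\begin{itemize}
\item[1.] Each $P_i$ is a block of $\HH[P_i\cup\cdots\cup P_m]$, and its neighborhood $N_i$ in that graph has size at most $D$.
\item[2.] $\HH$ has at least $m/(8D)$ disjoint blocks of degree at most $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For part 1, it suffices to find one block of degree at most $D$ and iterate. Suppose that $\HH$ has none, so that all vertex degrees exceed $D$. If $v$ is simplicial, the simplicial vertices in $N[v]$ form a block. Hence the set $F(v)$ of nonsimplicial vertices in $N[v]$ has more than $D$ elements. Delete all simplicial vertices of $\HH$ to obtain a nonempty graph $\HH'$.

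A vertex of $\HH'$ that has lost no neighbor is still nonsimplicial and has degree greater than $D$. Any other vertex $x$ of $\HH'$ lies in some $F(v)$, so its degree in $\HH'$ is at least $D$. In $\HH$, it has a neighbor $y\notin N[v]$. We may take $y$ in $\HH'$: if $y$ is simplicial, then $|N[y]\cap N[v]|\le K$, and we replace it by a vertex of $F(y)\setminus N[v]$. Since $y$ has at most $K$ neighbors in $F(v)$, the vertex $x$ is nonsimplicial in $\HH'$. Thus $\HH'$ contradicts Lemma~\ref{lem:simplicial}.

For part 2, let $\nu(v)$ count the sets $N_i$ containing $v$, and call $v$ \emph{marked} if $\nu(v)>0$. Then $\sum_v\nu(v)\le Dm$. Call a part \emph{large} if it has more than $8D^2$ vertices. At most $m/(8D)$ parts contain more than $8D^2$ marked vertices. In any other large part $P_i$, the unmarked vertices have the clique $P_i\cup N_i$ as their closed neighborhood. They form a block of $\HH$ of degree at most $8D^2+D$. This proves the claim if there are at least $m/(4D)$ large parts.

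Otherwise, at most $(D+1)m/(4D)\le m/2$ parts are large or meet $N_i$ for a large $P_i$. Choose one vertex from each remaining part. At most $m/4$ vertices have $\nu(v)>4D$. Hence at least $m/4$ of the chosen vertices have degree at most $8D^2+D+4D\cdot8D^2\le\Delta$.
\end{proof}

\subsection{The elimination ordering}

An \emph{elimination} is a sequence $Q_1,\ldots,Q_k$, where $R_0=V$, the set $Q_j$ is a block of $\G[R_{j-1}]$, and $R_j=R_{j-1}\setminus Q_j$. Let $F_j=N(Q_j)\cap R_j$. Write $R=R_k$ and $C=V\setminus R$. The elimination is \emph{complete} if $R=\emptyset$. Vertices of $Q_j$ have \emph{rank} $j$, and those of $R$ have rank $\infty$.

Consider a walk $v_0\ldots v_\ell$ whose interior vertices lie in $C$. Call it \emph{admissible} if $v_iv_{i'}$ is a nonedge whenever $i'\ge i+2$ and every vertex strictly between these positions has rank at most the smaller of the ranks of $v_i$ and $v_{i'}$. Subwalks and reversals of admissible walks are admissible, and so is every induced path with interior in $C$. Extending the elimination does not affect admissibility.

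Give a walk of length $\ell$ the weight $t^\ell$, where $0<t<1$. For a nonedge $ab$ in $R_j$, let $T^j_{ab}$ be the total weight of the admissible walks from $a$ to $b$ with interior ranks at most $j$. Set $T^j_{ab}=0$ for all other pairs in $R_j$. In particular, $T^0=0$. Let $E_j=(1-t)I+t\one\one^\top$, indexed by $Q_j$. For $z\in R_j$, define the column
\begin{equation}\label{defL}
L_{Q_jz}=
\begin{cases}
t\one, & z\in F_j,\\
E_jT^{j-1}_{Q_jz}, & z\notin F_j.
\end{cases}
\end{equation}
All other entries of the $C\times V$ matrix $L$ are zero, so $L_{CC}$ is nilpotent. Let $E$ be block diagonal with blocks $E_j$, and put
\[
U=\sum_{i\ge0}L_{CC}^i,\qquad \Phi=UEU^\top,\qquad \Psi=UL_{CR}.
\]

\begin{lemma}\label{lem:walks}
For every nonedge $ab$ in $R_j$,
\begin{equation}\label{rec}
T^j_{ab}=T^{j-1}_{ab}+L_{Q_ja}^\top E_j^{-1}L_{Q_jb}.
\end{equation}
For $x,y\in C$ and $r\in R$, the entries $\Phi_{xy}$ and $\Psi_{xr}$ are the total weights of the admissible walks from $x$ to $y$ and from $x$ to $r$. All these quantities are polynomials in $t$ with nonnegative coefficients.
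\end{lemma}

\begin{proof}
We first show that, for $q\in Q_j$ and $z\in R_j$, the entry $L_{qz}$ is the weight of the admissible walks from $q$ to $z$ with interior ranks at most $j$. If $z\in F_j$, only the edge $qz$ is admissible. Let $z\notin F_j$. Since $Q_j$ is a clique, any two visits to it must be consecutive. The walk therefore consists of at most one edge in $Q_j$, followed by a walk counted by $T^{j-1}$. Every such concatenation is admissible, which gives~\eqref{defL}.

The difference $T^j_{ab}-T^{j-1}_{ab}$ counts the walks that visit $Q_j$. If $a,b\in F_j$, then $F_j$ is not a clique, so $Q_j$ is a single vertex $q$. The only such walk is $aqb$, and~\eqref{rec} holds. Otherwise, assume by symmetry that $a\notin F_j$. Cutting at the first visit to $Q_j$ gives $\sum_{q\in Q_j}T^{j-1}_{aq}L_{qb}$, as required. Every concatenation here is admissible, because a new constraint can only involve $a$ and a vertex of $Q_j\cup\{b\}$.

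Next, cut a walk from $x$ to $r$ at each vertex whose rank exceeds all earlier ranks. The pieces are counted by $L$, which gives $\Psi$. In a walk from $x$ to $y$, the largest rank occurs once, or at two consecutive positions. Cutting in the same way from both ends gives $UEU^\top$. Conversely, these concatenations are admissible: of two positions on opposite sides of a cut vertex, one has smaller rank than that vertex, so no new constraint arises. The recursions show that all the sums are finite.
\end{proof}

Call an elimination \emph{light} if, for $t=t_0$ and every $j$,
\begin{equation}\label{light}
|F_j|\le\Delta,\qquad \sum_{q\in Q_j}\sum_{z\in R_j}T^{j-1}_{qz}\le\eta.
\end{equation}
In this case, at $t=t_0$, the rows of $L$ have sum at most $\Delta t_0+\eta=2\eta$. The rows of $U-I$ and $\Psi$ then have sum at most $2\eta/(1-2\eta)\le4\eta$. Since the entries of $E$ are at most $1$, we obtain
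\begin{equation}\label{small}
\sum_{r\in R}\Psi_{xr}\le4\eta,\qquad
\Phi_{xy}\le t_0+8\eta+16\eta^2\le13\eta\quad(x\ne y).
\end{equation}

The next lemma is the central step. It shows that the remaining nonedges carry a weight of order $\eta^2$ per block, so that some block always satisfies~\eqref{light}.

\begin{lemma}\label{lem:order}
The graph $\G$ has a complete light elimination.
\end{lemma}

\begin{proof}
It suffices to extend any light elimination with $R\ne\emptyset$. Take $t=t_0$, write $T=T^k$, and apply Lemma~\ref{lem:blocks} to $\G[R]$. Put $\theta=1/(4K^2)$ and $\Lambda=(\theta/(4\eta))^2$, and note that $13\eta+\theta^2\le\theta\le\alpha_0$. We will prove that
\begin{equation}\label{goal}
\sum_{a,b\in R}T_{ab}\le\frac{32D^2m}{\Lambda}=\frac{\eta m}{8D}.
\end{equation}
By averaging, one of the blocks in part 2 of Lemma~\ref{lem:blocks} can then serve as $Q_{k+1}$.

\emph{Under Condition B.} Let $Y$ maximize~\eqref{tilt} with $J=\Lambda T$ over the correlation matrices on $R$ that equal $\alpha_0$ on every edge. Then $S=Y^{-1}$ equals $-\Lambda T$ on nonedges. Let $x_R$ and $\xi$ be independent Gaussian vectors with covariances $\Lambda Y$ and $E$, and put $x_C=U\xi+\Psi x_R$. The inverse covariance of $x$ is the matrix of the quadratic form
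\[
\Lambda^{-1}x_R^\top Sx_R+\sum_{j=1}^k(x_{Q_j}-L_{Q_jR_j}x_{R_j})^\top E_j^{-1}(x_{Q_j}-L_{Q_jR_j}x_{R_j}).
\]
By~\eqref{rec}, its entry at a nonedge $ab$ in $R$ is $-T_{ab}+T_{ab}=0$. At a nonedge with $a\in Q_j$ and $b\in R_j$, the entry is $T^{j-1}_{ab}-(E_j^{-1}L_{Q_jb})_a=0$. Hence the correlation matrix of $x$ lies in $\MM(\G)$.

The covariance of $x_C$ is $\Phi+\Lambda\Psi Y\Psi^\top$, and its diagonal entries are at least $1$. By~\eqref{small}, correlations within $C$ have magnitude at most $13\eta+\theta^2\le\alpha_0$. Those between $C$ and $R$ have magnitude at most $4\eta\sqrt\Lambda=\theta\le\alpha_0$. Condition B now gives $Y_{ab}\le\alpha_0/2$ on nonedges. By~\eqref{trace},
\[
(1-\alpha_0)\tr(S)\le|R|-\frac{\alpha_0\Lambda}{2}\sum_{a,b\in R}T_{ab}.
\]
On the other hand, $S_{P_iP_i}\succeq(Y_{P_iP_i})^{-1}$. Since $P_i$ is a clique, the latter matrix has the eigenvalue $1/(1-\alpha_0)$ with multiplicity $|P_i|-1$. Thus $(1-\alpha_0)\tr(S)\ge|R|-m$. It follows that $\sum T_{ab}\le4Km/\Lambda$, which implies~\eqref{goal}.

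\emph{Under Condition A.} Select each vertex of $R$ independently with probability $1/(2D)$. Retain a selected vertex of $P_i$ if no vertex of $N_i$ is selected. Every vertex of $P_i$ is adjacent to all of $N_i$, so both ends of a given nonedge are retained with probability at least
\[
(2D)^{-2}\big(1-\tfrac1{2D}\big)^{2D}\ge\frac1{16D^2}.
\]
Fix a retained set $R'$ that carries at least this fraction of $\sum T_{ab}$. The nonempty sets $P_i'=P_i\cap R'$ are cliques with no edges between them. Define $W_{ij}=\sum_{a\in P_i',\,b\in P_j'}T_{ab}$, so that $W_{ii}=0$. For $i\ne j$, let $g_\mu(i,j)$ be the total weight of the paths from $i$ to $j$ for the matrix $\mu W$. We claim that, for $0\le\mu\le\Lambda$,
\begin{equation}\label{boot}
\max_{i\ne j}g_\mu(i,j)\le1\quad\Longrightarrow\quad\max_{i\ne j}g_\mu(i,j)\le\tfrac12.
\end{equation}
Since $g_0=0$, continuity then gives $g_\Lambda\le1/2$. Lemma~\ref{lem:paths} yields $\Lambda\sum W_{ij}\le2m$, and~\eqref{goal} follows.

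To prove~\eqref{boot}, form $\G'$ from $\G[C\cup R']$ by contracting each $P_i'$ to a \emph{node} $i$. No two nodes are adjacent. Fix a representative of each $P_i'$. An induced path of length $\ell$ between two nodes corresponds to a sequence of $\ell+1$ cliques of $\G$, with edges only between consecutive cliques. A shortest path between the two representatives within their union is induced, has length at most $2\ell+1$, and determines the original path. By~\eqref{lift}, two nodes are joined by at most $2K^{2\ell}$ induced paths of length $\ell$ in $\G'$.

Expanding the entries of $W$ writes $g_\mu(i,j)$ as a sum over \emph{chains}. A chain consists of a sequence of distinct nodes from $i$ to $j$ and, for each consecutive pair, an admissible walk through $C$ between the corresponding cliques. We record a chain as its sequence of edges of $\G$, which projects to a walk in $\G'$. Its weight is a product over these edges: an edge contributes $t\sqrt\mu$ if it meets $R'$, and $t$ otherwise.

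From the projected walk, extract a path as follows. Start with $y_0=i$. Given $y_s\ne j$, move to the last position whose vertex is adjacent to $y_s$ in $\G'$, and call that vertex $y_{s+1}$. The positions increase, and $y_0y_1\ldots y_\ell$ is an induced path from $i$ to $j$ with $\ell\ge2$. Cut the chain at these positions. For given ends $x$ and $y$, we bound the total weight of the possible segments.
\begin{itemize}
\item Let $x,y\in C$. Segments that meet no node are admissible, and weigh at most $\Phi_{xy}\le13\eta$ in total. Any other segment consists of an admissible walk from $x$ to $R'$, a possibly empty chain, and an admissible walk from $R'$ to $y$. The middle part has total weight at most $1$ for given end nodes, by the hypothesis in~\eqref{boot}. By~\eqref{small}, these segments weigh at most $(4\eta\sqrt\mu)^2\le\theta^2$ in total.
\item Let one end be a node. Up to reversal, a segment consists of a possibly empty chain followed by an admissible walk from $R'$ to the other end. The total weight is at most $4\eta\sqrt\mu\le\theta$.
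\end{itemize}
In both cases the total is at most $\theta$. A chain is determined by its segments, so
\[
g_\mu(i,j)\le\sum_{\ell\ge2}2K^{2\ell}\theta^\ell=\frac16.
\]
This proves~\eqref{boot}.
\end{proof}

\subsection{Comparison with an arbitrary completion}

Fix a complete light elimination. We keep it fixed while $t$ varies.

\begin{lemma}\label{lem:compare}
If $0<\alpha\le t_0^2$, then $\beta(\G,\alpha)\le c(\G)\alpha^2+9t_0^{-3}\alpha^3$.
\end{lemma}

\begin{proof}
Let $X\in\MM(\G)$, and suppose first that $\|X\|_{\max}\le\alpha$, including on the nonedges. Put $t=\alpha(1+8\Delta\alpha)$, so that $t\le2\alpha\le t_0$. The entries of $T^j$ have nonnegative coefficients and no constant term. Hence~\eqref{light} gives, at this value of $t$,
\begin{equation}\label{scaled}
\sum_{q\in Q_j}\sum_{z\in R_j}T^{j-1}_{qz}\le\eta t/t_0=\Delta t.
\end{equation}

Let $x$ have covariance $X$, and put $J^j=-(X_{R_jR_j})^{-1}$. Let $H_j$ be the matrix of regression coefficients of $x_{Q_j}$ on $x_{R_j}$, and let $\Gamma_j$ be the residual covariance. The Schur complement formulas give
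\begin{equation}\label{schur}
H_j=\Gamma_jJ^{j-1}_{Q_jR_j},\qquad
J^j=J^{j-1}_{R_jR_j}+H_j^\top\Gamma_j^{-1}H_j.
\end{equation}
We prove by induction that $|J^j_{ab}|\le T^j_{ab}$ on nonedges, and along the way that $|H_j|\le L_{Q_jR_j}$ and $|\Gamma_j|\le E_j$. The first statement holds for $j=0$ because $X\in\MM(\G)$.

Assume it for $j-1$, and drop the subscript $j$ from $H,\Gamma,Q,F$. Fix $q\in Q$, and put $\rho=\sum_z|H_{qz}|$. The entries of $\Gamma$ have magnitude at most $1$. By~\eqref{scaled} and~\eqref{schur}, $\sum_{z\notin F}|H_{qz}|\le\Delta t$. For $f\in F$, the identity
\[
X_{qf}=H_{qf}+\sum_{z\ne f}H_{qz}X_{zf}
\]
gives $|H_{qf}|\le\alpha(1+\rho)$. Thus $\rho\le2\Delta\alpha+\Delta\alpha(1+\rho)$. Since $\Delta\alpha\le1/4$, we obtain $\rho\le4\Delta\alpha$.

Next, $\Gamma_{qq'}=X_{qq'}-\sum_zH_{qz}X_{zq'}$ for $q'\in Q$. Hence $|\Gamma_{qq'}|\le\alpha(1+\rho)$ for $q'\ne q$, and $\Gamma_{qq}\ge1-\alpha\rho$. The choice of $t$ ensures that
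\[
\alpha(1+\rho)\le\alpha(1+4\Delta\alpha)\le t(1-4\Delta\alpha^2)\le t\,\Gamma_{qq}\le t.
\]
It follows that $|\Gamma|\le E_j$, and then that $|H|\le L_{QR_j}$ by~\eqref{defL} and~\eqref{schur}.

Now let $ab$ be a nonedge in $R_j$. If one of its ends, say $a$, is outside $F$, then
\[
|(H^\top\Gamma^{-1}H)_{ab}|=\big|(J^{j-1}_{Qa})^\top H_{Qb}\big|\le(T^{j-1}_{Qa})^\top L_{Qb}.
\]
If $a,b\in F$, then $Q=\{q\}$, and the left-hand side equals $|H_{qa}H_{qb}|/\Gamma_{qq}\le t^2$. In both cases the bound is the increment in~\eqref{rec}. This completes the induction.

Assemble the $H_j$ into a nilpotent matrix $H$, and the $\Gamma_j$ into a block diagonal matrix $\Gamma$. The residuals of different steps are uncorrelated, so $X=(I-H)^{-1}\Gamma(I-H)^{-\top}$. Therefore $|X|\le\Phi$.

For a nonedge $uv$, the polynomial $\Phi_{uv}$ has no terms of degree $0$ or $1$, and its coefficient of $t^2$ is $p_2(u,v)$. Its coefficients are nonnegative, and its value at $t_0$ is at most $1$ by~\eqref{small}. Using $t^2\le\alpha^2(1+24\Delta\alpha)$ and $24K\Delta\le t_0^{-3}$, we get
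\begin{equation}\label{final}
|X_{uv}|\le c(\G)t^2+(t/t_0)^3\le c(\G)\alpha^2+9t_0^{-3}\alpha^3\le\alpha/2.
\end{equation}
The last inequality holds because $Kt_0^2+9t_0\le1/2$.

It remains to remove the assumption on the nonedges. Let $X$ be feasible in~\eqref{beta}. For $s\in[0,1]$, let $X(s)\in\MM(\G)$ agree with $(1-s)I+sX$ on the edges. The largest magnitude of a nonedge entry of $X(s)$ is continuous in $s$ and is zero at $s=0$. By~\eqref{final}, it never lies in $(\alpha/2,\alpha]$. It is therefore at most $\alpha/2$ at $s=1$, and~\eqref{final} applies to $X(1)=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $c=c(\G)\ge1$. Then $\kappa(\G)\ge1$, and $\zeta(\G)\ge1$ by Lemma~\ref{lem:lower}. For $K\ge2$, the constants in~\eqref{const} satisfy $t_0^{-1}=41\cdot2^{178}K^{64}\le K^{248}$. Thus $t_0^{-6}\le K^{C_0}$ with $C_0=1500$.

First take $K=\max\{2,\lceil\kappa(\G)\rceil\}\le2\kappa(\G)$, so that Condition A holds. Use Lemma~\ref{lem:compare} for $\alpha\le t_0^2$, and $\beta\le1$ for $\alpha>t_0^2$. This gives, for all $\alpha\in(0,1)$,
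\[
\beta(\G,\alpha)\le c\alpha^2+t_0^{-6}\alpha^3,\qquad \beta(\G,\alpha)\le t_0^{-4}\alpha^2.
\]
Also $c\alpha^2-\beta(\G,\alpha)\le2c^2\alpha^3$. This follows from Lemma~\ref{lem:lower} for $\alpha\le1/2$, and from $\beta\ge0$ otherwise. Part 1 and the first inequality of part 3 follow.

Next suppose that Condition B holds for some integer $K\ge2$, and take a complete light elimination from Lemma~\ref{lem:order}. Every induced path is admissible, so~\eqref{small} gives $p_\ell(u,v)t_0^\ell\le1$. Since $\ell\le2(\ell-1)$ for $\ell\ge2$,
\begin{equation}\label{converse}
\kappa(\G)\le t_0^{-2}\le K^{C_0}.
\end{equation}
Condition B holds for $K=\max\{2,\lceil\zeta(\G)\rceil\}\le2\zeta(\G)$, which proves the second inequality of part 3.

Finally, let $\alpha\le1/4$ and suppose that $\beta(\G,\alpha)\le\alpha/3$. Put $K=\lceil1/(2\alpha)\rceil$. Then $2\le K\le3/(4\alpha)$ and $\alpha_0\le\alpha$, so $\beta(\G,\alpha_0)\le\alpha/3\le\alpha_0/2$. By~\eqref{converse}, $\kappa(\G)<\alpha^{-C_0}$. This proves part 2.
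\end{proof}

\end{document}
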